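\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Group Testing with Exponentially Split Cluster Formation Trees: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
We study zero-error non-adaptive group testing on the \emph{exponentially split cluster formation trees} of Arasli and Ulukus, who place the required number of tests for $f$ levels between $f$ and $4f/3$. We prove a sharp threshold. For every $\epsilon>0$ and all large $f$, a design with $T$ tests exists if $\binom{T+1}{f}\geq(1+\epsilon)2^{f-1}$, and none exists if $\binom{T+1}{f}\leq(1-\epsilon)2^{f-1}$. This determines the optimal number of tests to within one test for every large $f$, and exactly for a set of $f$ of density one. For $n=2^{f-1}$ individuals, the optimum is $\lceil c_1\log_2n+c_2\log_2\log_2n+c_3+o(1)\rceil$, with explicit constants $c_1\approx1.2938$, $c_2\approx0.2338$ and $c_3\approx-0.054$. The threshold differs from the natural counting bound by the survival probability of a branching process. Our proof also gives the sharp threshold for embedding the oriented complete binary tree into the oriented hypercube, improving the ratio $4/3+o(1)$ of Bezrukov.
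\end{abstract}

\section{Introduction}
Group testing goes back to Dorfman \cite{dorfman}, who observed that pooling samples can identify the infected members of a population with few tests. A pool tests positive exactly when it contains an infected sample. In the zero-error non-adaptive version of the problem, all pools are fixed in advance, and any two possible infected sets must give different results; see \cite{survey} for a survey.

Prior knowledge about the possible infected sets can reduce the number of tests. \cite{gonen} lets the infected set be an edge of a known hypergraph. It shows that finding an optimal design is NP-hard, and that $O(d\log|E|)$ tests suffice for $|E|$ edges of size at most $d$. \cite{debonis} and \cite{idalino} give further designs for hypergraph models, and \cite{li} considers infections that form local clusters in a known contact graph. Arasli and Ulukus \cite{arasli} introduce a model in which the infected set is the connected component of a patient zero in a random graph. In their main case study, the \emph{exponentially split cluster formation tree}, the possible infected sets are the nodes of a complete binary tree with $f$ levels and $n=2^{f-1}$ leaves. These sets can be as large as the population, so the general bound of \cite{gonen} gives nothing here. Yet \cite[Theorem~4]{arasli} places the required number of tests between $f$ and $4f/3$.

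A closely related problem appears in combinatorics. It asks for the smallest oriented hypercube that contains the oriented complete binary tree. \cite{bezrukov} improves a bound of Havel on the ratio of dimension to height from $3/2$ to $4/3+o(1)$. Every such embedding is a valid test design. \cite{palvolgyi} studies weak embeddings of posets into the Boolean lattice, and refers to a problem of Katona on the complete binary tree. In all these settings, a standard count of the sets available to the leaves gives the lower bound $1.2938\ldots$ on the ratio. We know of no earlier proof of an upper bound below $4/3$. Our goal is to find the optimal number of tests itself, including its lower order terms.

To do so, we first show that no design can use more than about $91.4\%$ of the sets allowed by the counting bound. This fraction is the survival probability of a branching process. We then construct a design that attains it. The top $O(\log f)$ levels are assigned explicitly, in a way that keeps almost the largest possible fraction of sets within reach. Next, we define weights that spread the leaves evenly over the reachable sets, and we round these weights level by level. The weights are an instance of Doob's transform of a Markov chain. The rounding tool is the dependent rounding of Gandhi, Khuller, Parthasarathy and Srinivasan \cite{gandhi}, with the concentration property proved by Chekuri, Vondr\'ak and Zenklusen \cite{chekuri}.

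Our main contribution is Theorem~\ref{thm:main}, which shows that designs with $T$ tests appear when $\binom{T+1}{f}=(1+o(1))2^{f-1}$. Consequently, for a set of $f$ of density one, the optimal number of tests is exactly the least $T$ with $\binom{T+1}{f}\geq2^{f-1}$. For every large $f$, it is one of two explicit consecutive integers. We obtain the corresponding thresholds for weak and oriented embeddings as well. We also show that the counting condition, which the proof of \cite[Theorem~4]{arasli} treats as sufficient, is not sufficient for about $6.1\%$ of all $f$. The bound $4f/3$ itself follows, for large $f$, from our results. All our theorems are asymptotic, and we do not optimize how large $f$ must be.

\section{System Model}\label{sec:model}
We use the zero-error setting of \cite[Section~5]{arasli}. Let $\cF$ be an exponentially split cluster formation tree with $f\geq2$ levels, and put $h=f-1$. Its nodes are the binary words $v$ of length at most $h$. The length of $v$ is its \emph{depth}, and its children are $v0$ and $v1$. Each of the $n=2^h$ leaves stands for the individual sampled from one bottom level cluster. The infected individuals are the leaves that descend from, or equal, one unknown node.

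Given a $T\times n$ binary test matrix $\bm{X}$, let $Y(v)\subseteq[T]$ be the set of positive tests when the infected node is $v$. The matrix is \emph{$\cF$-separable} if the sets $Y(v)$ are all distinct. We write $T^*(f)$ for the least number of rows of such a matrix.

By an \emph{assignment} we mean an injective map $Y$ from the nodes to the subsets of $[T]$. We call it
\begin{itemize}
\item \emph{monotone} if the set of each child is contained in the set of its parent;
\item \emph{separable} if $Y(v)=Y(v0)\cup Y(v1)$ for every non-leaf node $v$;
\item \emph{oriented} if the set of each child is the set of its parent with one element deleted.
\end{itemize}
Oriented assignments are separable, and separable assignments are monotone. Separable assignments correspond exactly to $\cF$-separable matrices, whose columns are the sets of the leaves. Monotone and oriented assignments are the weak and oriented embeddings mentioned above. An assignment of any type remains valid when $T$ is increased.

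Let $H_2$ be the binary entropy function, and let $q\approx0.77291$ be the solution of $H_2(q)=q$ in $(1/2,1)$. We define
\begin{align}
p=1-q\approx0.22709,\qquad r=\frac pq\approx0.29382,\qquad \theta=1-r^2\approx0.91367
\end{align}
and
\begin{align}
\tau=\tau(h)=\frac hq+\frac{\ln(2\pi pq^2h)}{2\ln(1/p)} \label{tau}
\end{align}
The \emph{layer} $\cL_m$ is the family of subsets of $[T]$ of size $T-m$, so that $|\cL_m|=\binom Tm$.

\begin{table}[h]
\caption{Nomenclature.}
\centering
\begin{tabularx}{\textwidth}{|c|X|}
\hline
\multicolumn{2}{|c|}{\textbf{System}}\\ \hline
$f$, $h$, $n$ & number of levels, height $f-1$, number of leaves $2^h$\\
$T$, $T^*(f)$ & number of tests and its optimal value\\
$Y(v)$ & set of positive tests when node $v$ is infected\\
$\cL_m$ & subsets of $[T]$ that omit exactly $m$ tests\\ \hline
\multicolumn{2}{|c|}{\textbf{Algorithm}}\\ \hline
$J$, $H$ & number of layers used for the leaves, index of the last one\\
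$D$, $R$ & depth of the explicit part, tests reserved for its labels\\
$\cA_d$ & family of the sets assigned at depth $d$\\
$N(S)$ & number of members of $\cA_D$ that contain $S$\\
$Q(A,B)$ & weight that $A$ sends to $B$\\
$\ell_d(B)$, $\lambda_m$ & load of $B$ at depth $d$, largest initial load in $\cL_m$\\ \hline
\end{tabularx}
\end{table}

All asymptotic notation refers to $h\to\infty$. The relevant range is $T=\tau+O(1)$. In this range, Lemma~\ref{lem:stirling} in the Appendix gives, for each fixed $i\geq0$,
\begin{align}
\binom{T+1}{f}\sim\frac1q\binom Th\sim2^hp^{\tau-T},\qquad
\binom{T}{h+i}\sim r^i\binom Th,\qquad
\theta\sum_{m\geq h}\binom Tm\sim\binom{T+1}{f} \label{asymp}
\end{align}

The next section illustrates where the factor $\theta$ comes from.

\section{Motivating Example}
Take $f=3$ and $T=4$. Assign $\{1,2,3,4\}$ to the root, and $\{2,3,4\}$ and $\{1,3,4\}$ to its children. The following matrix completes this to a separable assignment:
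\begin{center}
\begin{tabular}{c|c|c|c|c}
 & 00 & 01 & 10 & 11\\ \hline
Test 1 & 0 & 0 & 1 & 1\\
Test 2 & 1 & 1 & 0 & 0\\
Test 3 & 1 & 0 & 1 & 0\\
Test 4 & 0 & 1 & 0 & 1
\end{tabular}
\end{center}
Two features of this example are general. First, at least one test is lost at each step down the tree, so the set of a leaf has size at most $T-h$. It is also nonempty, since otherwise its sibling and its parent would have the same set. Thus, every $\cF$-separable matrix satisfies the \emph{counting bound}
\begin{align}
\sum_{i=1}^{T-h}\binom Ti\geq2^h \label{counting}
\end{align}

Second, no leaf can use both tests 1 and 2, because one child of the root has lost test 1 and the other has lost test 2. For large $h$, a typical set counted in \eqref{counting} contains a given test with probability about $p$. Hence the first split alone rules out a fraction of about $p^2$ of these sets. Later splits rule out more. As we will see, the total fraction lost is asymptotically at least the smaller root of $\xi=(p+q\xi)^2$, which is $r^2=1-\theta$.

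In the next section, we show that essentially nothing else has to be lost.

\section{Proposed Algorithm and Analysis}\label{sec:alg}
Throughout this section, we fix an integer $J\geq1$ and a number $\epsilon>0$. We put $H=h+J-1$ and assume that
\begin{align}
T=\tau+O(1),\qquad \theta Z\geq(1+\epsilon)2^h,\qquad\text{where } Z=\sum_{m=h}^{H}\binom Tm \label{standing}
\end{align}
We take $h$ to be large. Implied constants may depend on $J$, $\epsilon$ and the bound on $|T-\tau|$, but all estimates are uniform in the sets and depths involved. For $h\leq m\leq H$, let
\begin{align}
\rho_m=\frac{2^m}{\theta\binom Tm}
\end{align}
By \eqref{asymp} and \eqref{standing}, we have $\rho_m=O(1)$ and $\rho_h\leq1/(1-r)+o(1)<1.45$.

\paragraph{Top levels:} Let $w=\lceil\frac18\log_2h\rceil$, $b=320$ and $D=bw$, so that $2^D=\Theta(h^{40})$. Let $R$ be the set of triples $(i,\sigma,u)$, where $i\in[b]$, $\sigma\in\{0,1\}^w$, and $u$ is a nonempty binary word of length at most $w$. Then $|R|=O(h^{1/4})$, and we identify $R$ with a subset of $[T]$.

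A node of depth between $1$ and $D$ can be written uniquely as $v=v^1\cdots v^{i-1}u$, where the blocks $v^j$ have length $w$ and $1\leq|u|\leq w$. We give it the \emph{label} $(i,v^{i-1},u)$, where $v^0$ is the zero block. For nodes of depth at most $D$, we define
\begin{align}
Y(v)=[T]\setminus\{\text{labels of the nonempty prefixes of }v\}
\end{align}
A label determines the depth and the last bit of its node. Therefore, these sets are distinct, and each child loses exactly one test.

Let $\cA_d$ denote the family of the $2^d$ sets assigned at depth $d$. For $S\subseteq[T]$, let $N(S)$ be the number of members of $\cA_D$ that contain $S$. This number depends only on $S\cap R$, and it does not increase when $S\cap R$ grows. The first lemma shows that $N(S)$ is large for a fraction of about $\theta$ of the sets in $\cL_H$.

\begin{lemma}\label{lem:top}
If $S$ is uniformly distributed on $\cL_H$, then
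\begin{align}
\theta'\triangleq\E\left[\frac{N(S)}{N(S)+2^{D/2}}\right]\geq\theta-o(1)
\end{align}
\end{lemma}

\begin{Proof}
By Lemma~\ref{lem:stirling}, we may instead let $S$ contain each test of $R$ independently with probability $p$. Let $N_i$ count the nodes of depth $iw$ whose paths from the root have no label in $S$, and put $W_i=N_i/(2q)^{iw}$. Then $N_b=N(S)$. Different blocks use disjoint sets of labels, so $W_0,\dots,W_b$ is a martingale.

We first show that $W_b$ is close to $W_1$. Let $v,\tilde v$ be independent uniform words of length $D$, and let $C_i$ be the number of labels that their paths share in the first $i$ blocks. Expanding the square gives
\begin{align}
s_i\triangleq\E[W_i^2]=\E[q^{-C_i}]
\end{align}
If $v^i\neq\tilde v^i$, then $C_{i+1}=C_i$. Otherwise, $C_{i+1}-C_i$ is the length $L$ of the longest common prefix of $v^{i+1}$ and $\tilde v^{i+1}$. Put $V=\E[q^{-L}]\leq\sum_{l\geq0}(2q)^{-l}\leq3$. Then
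\begin{align}
s_{i+1}=s_i+(V-1)\,\E\big[q^{-C_i}\mathbf{1}_{\{v^i=\tilde v^i\}}\big]
\end{align}
In particular, $s_i\leq3^i$. For $i\geq1$, the last expectation is at most $2^{-w}q^{-w}s_{i-1}$. Since $b$ is constant and $2q>1$, we get
\begin{align}
\E[(W_b-W_1)^2]=s_b-s_1=O\big((2q)^{-w}\big)=o(1) \label{l2}
\end{align}

The labels in the first block are all distinct. Thus, $N_1$ is the size of generation $w$ of a Galton--Watson process with offspring distribution $\mathrm{Bin}(2,q)$. Its extinction probability is the smaller root of $\xi=(p+q\xi)^2$, namely $r^2$. For a supercritical process with finite offspring variance, the generation size divided by its mean converges almost surely to a limit $W$, and $\Prob(W=0)$ is the extinction probability \cite[Section~I.6]{athreya}. By \eqref{l2}, $W_b$ converges to $W$ in distribution. Finally, $2^{D/2}/(2q)^D\to0$ because $2q>\sqrt2$. Hence $\liminf\theta'\geq\E[W/(W+z)]$ for every $z>0$. As $z\to0$, the right side tends to $\Prob(W>0)=\theta$.
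\end{Proof}

\paragraph{Weights:} If the remaining deletions were uniformly random, sets with large $N(S)$ would receive too many leaves. We correct this as follows. For $A\in\cL_d$ with $D\leq d\leq H$, let $G(A)$ be the average of $1/(N(S)+2^{D/2})$ over all $S\in\cL_H$ with $S\subseteq A$. For $A\in\cL_d$ and $B\in\cL_m$ with $D\leq d\leq m\leq H$, define
\begin{align}
Q(A,B)=\frac{2^{m-d}}{\binom{T-d}{m-d}}\cdot\frac{G(B)}{G(A)}\cdot\mathbf{1}_{\{B\subseteq A\}}
\end{align}
For $d\leq i\leq m$, these weights satisfy
\begin{align}
\sum_{B\in\cL_m}Q(A,B)=2^{m-d},\qquad\sum_{A'\in\cL_i}Q(A,A')Q(A',B)=Q(A,B) \label{chain}
\end{align}
The first identity holds because $G(A)$ is the average of $G$ over the subsets of $A$ in $\cL_m$. The second holds because there are $\binom{m-d}{i-d}$ sets $A'$ between $B\subseteq A$ and $A$. Once $\cA_d$ has been chosen, we define the \emph{load} of a set, and the largest initial load in a layer, by
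\begin{align}
\ell_d(B)=\sum_{A\in\cA_d}Q(A,B),\qquad\lambda_m=\max_{B\in\cL_m}\ell_D(B)
\end{align}
The next two lemmas bound the individual weights and the initial loads.

\begin{lemma}\label{lem:weights}
Let $A\in\cL_d$ and $B\in\cL_{d+j}$, where $D\leq d<d+j\leq H$. Then
\begin{align}
Q(A,B)=O\big(h^{-\min\{j,4\}}\big) \label{small}
\end{align}
Moreover, if $B\subseteq A$ and $A\setminus B$ is disjoint from $R$, then
\begin{align}
Q(A,B)\geq2^j\Big/\binom{T-d}{j} \label{qlower}
\end{align}
\end{lemma}

\begin{Proof}
Let $a\in A$ and $a'\in A\setminus R$. Exchanging $a$ and $a'$ maps the subsets of $A\setminus\{a\}$ bijectively to those of $A\setminus\{a'\}$. It preserves their sizes and removes no element of $R$ from any of them. Hence
\begin{align}
G(A\setminus\{a\})\leq G(A\setminus\{a'\})
\end{align}
Since $G(A)$ is the average of $G(A\setminus\{a\})$ over $a\in A$, this has two consequences. First, $G(A\setminus\{a'\})\geq G(A)$, which gives \eqref{qlower} by iteration. Second, $Q(A,A\setminus\{a\})\leq2/|A\setminus R|=O(1/h)$. By \eqref{chain}, this gives \eqref{small} for $j\leq41$.

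Now let $41\leq j\leq H-D$. All values of $G$ lie between $1/(2^D+2^{D/2})$ and $2^{-D/2}$, and $T-d\geq T-H+j$. Therefore,
\begin{align}
Q(A,B)\leq2^{D/2+1}\alpha_j,\qquad\text{where }\alpha_j=2^j\Big/\binom{T-H+j}{j}
\end{align}
The ratio $\alpha_j/\alpha_{j-1}=2j/(T-H+j)$ increases with $j$, so it is enough to check the two endpoints. At one end, $2^{D/2}\alpha_{41}=O(h^{-21})$. For the other, note that $\alpha_H=\theta\rho_H=O(1)$, and that the ratio is $2q+o(1)>2^{0.6}$ for $H-D<j\leq H$. Thus, $2^{D/2}\alpha_{H-D}=O(2^{-D/10})=O(h^{-4})$.
\end{Proof}

\begin{lemma}\label{lem:loads}
We have $\lambda_m=o(1)$ for $D<m\leq h-D$, $\lambda_m\leq1/2$ for $D<m<h$, and $\lambda_m\leq(1+o(1))\rho_m$ for $h\leq m\leq H$.
\end{lemma}

\begin{Proof}
Let $z\in\{0,1\}^D$ have blocks $z^1,\dots,z^b$, and let $z^0$ be the zero block. Consider the permutation of $[T]$ that fixes every test outside $R$ and acts on $R$ by
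\begin{align}
(i,\sigma,u)\mapsto(i,\ \sigma\oplus z^{i-1},\ u\oplus z^i)
\end{align}
where $z^i$ is truncated to the length of $u$ in the last coordinate. It maps $Y(v)$ to $Y(v\oplus z)$ for every $v$ of depth $D$. Hence it preserves $N$ and $G$. Since $z$ is arbitrary, $G$ takes a single value $G_0$ on $\cA_D$.

For $S\subseteq B$, we have $N(S)\geq N(B)$, so $N(B)G(B)\leq1$. It follows that
\begin{align}
\lambda_m\leq\beta_m\triangleq\frac{2^{m-D}}{G_0\binom{T-D}{m-D}},\qquad\text{and}\qquad\frac{\beta_{m-1}}{\beta_m}=\frac{T-m+1}{2(m-D)} \label{betaratio}
\end{align}
Summing the definition of $G$ over $\cA_D$ gives $2^DG_0\binom{T-D}{H-D}=\theta'\binom TH$. By Lemma~\ref{lem:top}, we obtain $\beta_H\leq(1+o(1))\rho_H$.

For $h-D<m\leq H$, the ratio in \eqref{betaratio} is $r/2+o(1)<1/6$. Also, $\rho_{m-1}/\rho_m=r/2+o(1)$ for $h<m\leq H$. Since $J$ is fixed, we get $\beta_m\leq(1+o(1))\rho_m$ for $h\leq m\leq H$, and then $\beta_{h-i}\leq1.5\cdot6^{-i}$ for $0\leq i\leq D$.

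It remains to treat $m\leq h-D$. We have $\beta_{h-D}=o(1)$ and $\beta_{D+41}=O(2^Dh^{-41})=o(1)$. The ratio in \eqref{betaratio} decreases with $m$, so between these two indices $\beta_m$ is at most the larger of these two values. Finally, if $D<m\leq D+40$ and $B\in\cL_m$, then $N(B)\leq\binom mD=O(D^{40})$. In this case, \eqref{small} gives $\lambda_m=O(D^{40}/h)=o(1)$.
\end{Proof}

\paragraph{Middle levels:} We now extend $Y$ one depth at a time, keeping the loads under control. Put $\eta=\epsilon/(4+4\epsilon)<1/4$. Once $\cA_d$ has been chosen, we call $B\in\cL_{d+1}$ \emph{heavy} if $\ell_d(B)>\lambda_{d+1}+\eta$. Let $t_d=0$ for $d<h-D$, and $t_d=\lceil\sqrt h\rceil$ otherwise.

\begin{lemma}\label{lem:middle}
We can extend $Y$ to all depths up to $h-1$ so that the nodes of depth $d$ receive distinct members of $\cL_d$, each contained in the set of its parent, and the following hold for $D\leq d\leq h-1$:
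\begin{enumerate}
\item[(i)] Every member of $\cL_d$ contains at most $t_d$ heavy members of $\cL_{d+1}$.
\item[(ii)] For $d+2\leq m\leq H$ and $C\in\cL_m$, we have $\ell_d(C)\leq\lambda_m+(D+3)h^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{Proof}
Let $\delta_{i,m}=h^{-1/4}$ if $m-i\leq3$ or $i>h-D$, and $\delta_{i,m}=h^{-5/4}$ otherwise. By induction on $d$, we prove (i) together with
\begin{align}
\ell_d(C)\leq\mu_{d,m}\triangleq\lambda_m+\sum_{i=D+1}^d\delta_{i,m},\qquad C\in\cL_m,\quad d+2\leq m\leq H \label{invariant}
\end{align}
This implies (ii), since the sum has fewer than $h$ terms, of which at most $D+2$ equal $h^{-1/4}$. For $d=D$, both statements hold by the definition of $\lambda_m$. Assume that they hold for some $d\leq h-2$.

Let $v$ be a node of depth $d+1$ whose parent has the set $A$. By \eqref{chain}, the numbers $Q(A,B)/2$ for $B\in\cL_{d+1}$ sum to one. By (i) and \eqref{small}, heavy sets contribute $O(t_d/h)$ to this sum. Replace these contributions by zero, and rescale the others to obtain numbers $x(v,B)$ that sum to one. The total $y(B)=\sum_vx(v,B)$ is zero for heavy $B$. For every other $B$, Lemma~\ref{lem:loads} gives
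\begin{align}
y(B)\leq\big(1+O(t_d/h)\big)\ell_d(B)\leq(1+o(1))\left(\tfrac12+\eta\right)\leq1
\end{align}
We can therefore apply the rounding of Lemma~\ref{lem:round} in the Appendix. It gives the nodes of depth $d+1$ random distinct sets, each inside the set of its parent. For $C\in\cL_m$ with $d+2\leq m\leq H$, \eqref{chain} and \eqref{invariant} yield
\begin{align}
\sum_{B\in\cL_{d+1}}y(B)Q(B,C)\leq\big(1+O(t_d/h)\big)\ell_d(C)\leq\mu_{d,m}+O(t_d/h) \label{mean}
\end{align}
We show that both statements hold for $d+1$ with probability $1-o(1)$.

First, consider \eqref{invariant}, so that $m\geq d+3$. The error term in \eqref{mean} is at most $\delta_{d+1,m}/2$. Indeed, it is zero unless $d+1>h-D$, and it is always $O(h^{-1/2})$. Apply \eqref{tail1} with the coefficients $Q(B,C)$, with $z=\delta_{d+1,m}/2$, and with $\mu=\mu_{d,m}+z=O(1)$.
\begin{itemize}
\item If $m-d-1\in\{2,3\}$, the coefficients are $O(h^{-2})$, and $z^2=h^{-1/2}/4$.
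\item If $m-d-1\geq4$, the coefficients are $O(h^{-4})$, and $z^2\geq h^{-5/2}/4$.
\end{itemize}
In both cases, $\Prob(\ell_{d+1}(C)>\mu_{d+1,m})\leq\exp(-\Omega(h^{3/2}))$. This is enough for a union bound over the at most $2^T$ sets $C$.

Next, consider (i) when $d+1<h-D$, and let $C\in\cL_{d+2}$. By Lemma~\ref{lem:loads}, the right side of \eqref{mean} is $o(1)$. The coefficients $Q(B,C)$ are $O(1/h)$. By \eqref{tail2} with $z=\eta$, the probability that $C$ is heavy is at most $(o(1))^{\Omega(h)}=o(2^{-T})$. Thus, with probability $1-o(1)$, no member of $\cL_{d+2}$ is heavy.

Finally, consider (i) when $d+1\geq h-D$. Put $t=\lceil\sqrt h\rceil$. Fix $A\in\cL_{d+1}$ and distinct subsets $C_1,\dots,C_t\in\cL_{d+2}$ of $A$, and let
\begin{align}
X=\sum_{B\in\cA_{d+1}\setminus\{A\}}\ \sum_{i=1}^tQ(B,C_i)
\end{align}
Any two of the $C_i$ have union $A$, so a set $B\neq A$ in $\cL_{d+1}$ contains at most one of them. Hence each inner sum is $O(1/h)$. By \eqref{mean}, we may use \eqref{tail1} for $X$ with $\mu=t(\lambda_{d+2}+\eta/3)$. If all the $C_i$ are heavy, then
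\begin{align}
X\geq t\big(\lambda_{d+2}+\eta-O(1/h)\big)\geq\mu+t\eta/3
\end{align}
This event has probability $\exp(-\Omega(th))=\exp(-\Omega(h^{3/2}))$. There are at most $4^T$ choices of $A$ and $\{C_1,\dots,C_t\}$, so a union bound applies again.

Fixing an outcome for which both statements hold completes the induction.
\end{Proof}

\paragraph{Bottom level:} The leaves are spread over $J$ layers, so a leaf may lose several tests at once. We must then ensure that siblings lose disjoint sets of tests. This is the last step of the construction.

\begin{theorem}\label{thm:ach}
Under \eqref{standing}, for all large $h$, there is a separable assignment that maps the nodes of each depth $d<h$ into $\cL_d$, and the leaves into $\cL_h\cup\dots\cup\cL_H$. When $J=1$, this assignment is oriented.
\end{theorem}

\begin{Proof}
Take $Y$ from Lemma~\ref{lem:middle}. For $i\in[J]$, put $\pi_i=\binom{T}{h-1+i}/Z$. These numbers sum to one, and
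\begin{align}
2^{1-i}\pi_i\,\rho_{h-1+i}=\gamma\triangleq\frac{2^h}{\theta Z},\qquad\gamma+\eta\leq\frac{1+\epsilon/4}{1+\epsilon}<1 \label{gamma}
\end{align}
Let $g=\lfloor(T-h+1-|R|)/2\rfloor$. Independently for each $A\in\cA_{h-1}$, choose a uniformly random ordered pair $(A^0,A^1)$ of disjoint $g$-element subsets of $A\setminus R$. If $Y(v)=A$ and $c\in\{0,1\}$, give the leaf $vc$ the weights
\begin{align}
x(vc,A\setminus E)=\pi_i\Big/\binom gi,\qquad E\subseteq A^c,\quad|E|=i\in[J]
\end{align}
All other weights are zero, so the weights of each leaf sum to one.

For $B\in\cL_{h-1+i}$, let $y_A(B)$ be the total weight that the two leaves below $A$ put on $B$, and let $y(B)=\sum_Ay_A(B)$. We always have $y_A(B)\leq\pi_i/\binom gi$. Also, $y_A(B)=0$ unless $B\subseteq A$ and $A\setminus B$ is disjoint from $R$, in which case \eqref{qlower} applies.

For $i=1$, we get $y_A(B)\leq(1+o(1))\pi_1Q(A,B)$, because $g\sim|A|/2$. By Lemma~\ref{lem:loads} and \eqref{gamma}, every $B\in\cL_h$ that is not heavy satisfies
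\begin{align}
y(B)\leq(1+o(1))\pi_1(\lambda_h+\eta)\leq\gamma+\eta+o(1)
\end{align}
For $i\geq2$, every term that is not identically zero satisfies
\begin{align}
\E[y_A(B)]=2\pi_i\Big/\binom{|A\setminus R|}{i}\leq(1+o(1))2^{1-i}\pi_iQ(A,B)
\end{align}
Lemma~\ref{lem:middle}(ii), Lemma~\ref{lem:loads} and \eqref{gamma} then give $\E[y(B)]\leq\gamma+o(1)$. For fixed $B$, the terms $y_A(B)$ are independent and are $O(h^{-2})$. By the Chernoff bound, $\Prob(y(B)>\gamma+\eta)\leq\exp(-\Omega(h^2))$. Thus, we can fix the pairs $(A^0,A^1)$ so that $y(B)\leq\gamma+\eta$ for all $B\in\cL_{h+1}\cup\dots\cup\cL_H$.

Now remove the weights on the heavy members of $\cL_h$. By Lemma~\ref{lem:middle}(i), each leaf loses weight at most $t_{h-1}/g=o(1)$. After we rescale the weights of each leaf to sum to one, every set has total weight at most $\gamma+\eta+o(1)\leq1$. Lemma~\ref{lem:round} gives distinct sets to all leaves.

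The two leaves below $A$ lose subsets of the disjoint sets $A^0$ and $A^1$, so the union of their sets is $A$. At smaller depths, two siblings lose one test each, and these tests are different, so the union condition holds there too. Nodes of different depths lie in different layers. Hence $Y$ is a separable assignment.
\end{Proof}

\paragraph{Complexity:} The construction works with arrays indexed by pairs of subsets of $[T]$, and there are $4^T=n^{O(1)}$ such pairs. Each rounding step makes one more weight integral. Each random stage succeeds with probability $1-o(1)$, and it can be checked and repeated. Thus, for fixed $J$ and $\epsilon$, the test matrix is found in an expected number of arithmetic operations that is polynomial in $n$.

\section{Required Number of Tests}
In this section, we prove the matching converse and combine it with Theorem~\ref{thm:ach}. The converse needs only monotonicity.

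\begin{theorem}\label{thm:conv}
Let $T=\tau+O(1)$, and fix $i\geq0$. In any monotone assignment, at most $(\theta+o(1))\binom{T}{h+i}$ leaves have their sets in $\cL_{h+i}$. Consequently, if a monotone assignment exists, then
\begin{align}
2^h\leq(1+o(1))\binom{T+1}{f} \label{conv}
\end{align}
\end{theorem}

\begin{Proof}
Label each node $vc$ with an arbitrary test in $Y(v)\setminus Y(vc)$. This test is absent from the sets of $vc$ and its descendants. In particular, it is not the label of any proper descendant of $vc$.

Let $S$ contain each test independently with probability $p$. Call a node $v$ \emph{$d$-blocked} if every downward path of $d$ steps from $v$ enters a node whose label is in $S$. Define $\xi_0=0$ and $\xi_{d+1}=(p+q\xi_d)^2$. We claim that every node of depth at most $h-d$ is $d$-blocked with probability at least $\xi_d$.

This is clear for $d=0$. A node $v$ is $(d+1)$-blocked exactly when, for both $c=0$ and $c=1$, the label of $vc$ is in $S$ or $vc$ is $d$-blocked. Whether $vc$ is $d$-blocked is independent of whether its own label is in $S$. By induction, the event for each $c$ has probability at least $p+q\xi_d$. Both events are increasing in $S$. By Harris's inequality \cite{harris}, increasing events are positively correlated under a product measure. This proves the claim.

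Fix $d$. If $S$ is the set of a leaf, it contains no label on the path to that leaf, so the root is not $d$-blocked. This event depends on fewer than $2^{d+1}$ tests. By Lemma~\ref{lem:stirling}, it holds for a fraction at most $1-\xi_d+o(1)$ of $\cL_{h+i}$. The sequence $\xi_d$ increases to the smaller fixed point $r^2$. As $d$ is arbitrary, the first statement follows.

Every leaf has its set in a layer $\cL_m$ with $m\geq h$. In this range, $\binom{T}{m+1}\leq\frac13\binom Tm$ for large $h$. Apply the first statement to $J$ layers, and bound the other layers by their sizes. This gives
\begin{align}
2^h\leq\big(\theta+3^{-J}+o(1)\big)\sum_{m\geq h}\binom Tm
\end{align}
for every fixed $J$. Together with \eqref{asymp}, this proves \eqref{conv}.
\end{Proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$, there is $f_0$ such that the following hold for the exponentially split cluster formation tree with $f\geq f_0$ levels, and for every $T$:
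\begin{enumerate}
\item[(i)] If $\binom{T+1}{f}\geq(1+\epsilon)2^{f-1}$, then an $\cF$-separable matrix with $T$ rows exists.
\item[(ii)] If $\binom{T+1}{f}\leq(1-\epsilon)2^{f-1}$, then no $\cF$-separable matrix with $T$ rows exists.
\end{enumerate}
The same statements hold for monotone assignments. They hold for oriented assignments with $\theta\binom{T}{f-1}$ in place of $\binom{T+1}{f}$.
\end{theorem}

\begin{Proof}
Since we can always add unused tests, it is enough to treat the smallest $T$ in (i) and the largest $T$ in (ii). The binomial coefficients are nondecreasing in $T$, so \eqref{asymp} shows that these values are $\tau+O(1)$. This is true in the oriented case as well.

For (i), choose $J$ with $(1-r^J)(1+\epsilon)>1+\epsilon/2$. By \eqref{asymp}, we have $\theta Z\sim(1-r^J)\binom{T+1}{f}$. Thus, Theorem~\ref{thm:ach} applies with $\epsilon/2$ in place of $\epsilon$. It gives a separable assignment, which is also monotone. Part (ii) follows from \eqref{conv} for both types.

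For oriented assignments, (i) is Theorem~\ref{thm:ach} with $J=1$. For (ii), add the tests missing from the root to the set of every node. All leaves then lie in $\cL_h$, and Theorem~\ref{thm:conv} with $i=0$ gives $2^h\leq(\theta+o(1))\binom Th$.
\end{Proof}

One more test multiplies $\binom{T+1}{f}$ by about $1/p\approx4.4$, so the theorem usually decides every value of $T$. To make this precise, let $T_1(f)$ be the least $T$ with $\binom{T+1}{f}\geq2^{f-1}$, and let $T_0(f)$ be the least $T$ that satisfies the counting bound \eqref{counting}.

\begin{corollary}\label{cor:exact}
With $h=\log_2n=f-1$, we have
\begin{align}
T^*(f)=\left\lceil\frac hq+\frac{\ln(2\pi pq^2h)}{2\ln(1/p)}+o(1)\right\rceil \label{formula}
\end{align}
and $T^*(f)=T_1(f)$ for a set of $f$ of natural density one. Moreover, $T^*(f)\in\{T_0(f),T_0(f)+1\}$ for all large $f$. The larger value occurs on a set of natural density $\kappa=\ln\theta/\ln p\approx0.061$.
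\end{corollary}

\begin{Proof}
Fix a small $z>0$. By Theorem~\ref{thm:main} and \eqref{asymp}, both $T^*(f)$ and $T_1(f)$ lie between $\lceil\tau-z\rceil$ and $\lceil\tau+z\rceil$ for large $f$. This proves \eqref{formula}. By \eqref{asymp}, the left side of \eqref{counting} is asymptotic to $2^hp^{\tau-\kappa-T}$. Hence $T_0(f)$ lies between $\lceil\tau-\kappa-z\rceil$ and $\lceil\tau-\kappa+z\rceil$. Since $0<\kappa<1$, we get $T^*(f)-T_0(f)\in\{0,1\}$ for large $f$.

Now suppose that neither $\tau$ nor $\tau-\kappa$ is within $z$ of an integer. Then $T^*(f)=T_1(f)$, and $T^*(f)=T_0(f)+1$ exactly when the fractional part of $\tau$ is less than $\kappa$. By Lemma~\ref{lem:equi} in the Appendix, $\tau(h)$ is uniformly distributed modulo one. Letting $z\to0$ gives both density statements.
\end{Proof}

\paragraph{Comparison:} The bounds $f$ and $4f/3$ of \cite[Theorem~4]{arasli} differ by a number of tests that is linear in $f$. The same is true of the counting bound and the upper bound of \cite{bezrukov}. Corollary~\ref{cor:exact} reduces the gap to at most one test for every large $f$, and to zero for almost every $f$. Since $1/q\approx1.2938<4/3$, our design saves $(4/3-1/q-o(1))f$ tests relative to both upper bounds.

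The proof of \cite[Theorem~4]{arasli} asserts that $f+k$ tests suffice whenever $\sum_{i=1}^{k+1}\binom{f+k}{i}\geq2^{f-1}$. This condition is \eqref{counting} with $T=f+k$, so the assertion amounts to $T^*(f)=T_0(f)$. That argument counts the vectors available to each subtree, but does not show that the choices for different subtrees can be made compatible. By Corollary~\ref{cor:exact}, the assertion fails on a set of $f$ of density $\kappa$. Our proofs do not rely on it.

\section{Conclusions}
We found the sharp threshold for zero-error non-adaptive group testing on exponentially split cluster formation trees. The first few splits of the tree make a fraction $1-\theta$ of the candidate result vectors unusable, and a suitable design uses almost all of the rest. This gives the optimal number of tests exactly for almost every number of levels, and to within one test whenever the number of levels is large. The same argument gives the thresholds for weak and oriented embeddings of the complete binary tree. Our results do not determine $T^*(f)$ for small $f$. They also do not choose between the two candidate values on a set of $f$ of density zero, where $\tau$ is very close to an integer.

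\section{Appendix}
\begin{lemma}\label{lem:stirling}
Let $T=\tau+O(1)$. Then \eqref{asymp} holds. Moreover, let $m=h+O(1)$, let $S$ be uniform on $\cL_m$, and let $R'\subseteq[T]$ have size $O(h^{1/4})$. Then $S\cap R'$ is within total variation distance $O(h^{-1/2})$ of the random set that contains each element of $R'$ independently with probability $p$.
\end{lemma}

\begin{Proof}
Let $\psi(x)=x\log_2x-(x-1)\log_2(x-1)$. Then $\psi(1/q)=H_2(q)/q=1$ and $\psi'(1/q)=\log_2(1/p)$. Since $T-h/q=O(\log h)$, Stirling's formula and a Taylor expansion give
\begin{align}
\binom Th\sim\sqrt{\frac{T}{2\pi h(T-h)}}\;2^{h\psi(T/h)}\sim\frac{2^hp^{h/q-T}}{\sqrt{2\pi ph}}=q\,2^hp^{\tau-T}
\end{align}
Also, $\binom{T+1}{f}=\frac{T+1}{h+1}\binom Th\sim\frac1q\binom Th$. The ratio $\binom{T}{j+1}/\binom Tj=(T-j)/(j+1)$ decreases with $j$, and it tends to $r<1$ when $j=h+O(1)$. This gives the second relation in \eqref{asymp}, and also $\sum_{j\geq h}\binom Tj\sim\binom Th/(1-r)$. The third relation follows from $\theta/(1-r)=1+r=1/q$.

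For the last statement, reveal one at a time whether the elements of $R'$ belong to $S$. Each conditional probability is $p+O(h^{-3/4})$. Coupling each step with an independent trial therefore fails with total probability $O(h^{-1/2})$.
\end{Proof}

The next lemma is not new. The procedure is that of \cite{gandhi}, and the tail bounds follow from \cite[Lemma~4.1 and Corollary~1.2]{chekuri}. We include a proof of the form that we use.

\begin{lemma}\label{lem:round}
Let $\mathcal U$ and $\mathcal V$ be finite sets. Suppose that the numbers $x(v,B)\geq0$ satisfy $\sum_Bx(v,B)=1$ for all $v\in\mathcal U$, and $y(B)\triangleq\sum_vx(v,B)\leq1$ for all $B\in\mathcal V$. Then there is a random injection $\phi:\mathcal U\to\mathcal V$, with $x(v,\phi(v))>0$ for all $v$, that has the following property. Let $c,\mu,z>0$, and let the coefficients $a_B\in[0,c]$ satisfy $\sum_Ba_By(B)\leq\mu$. Then $X=\sum_{B\in\phi(\mathcal U)}a_B$ satisfies
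\begin{align}
\Prob(X\geq\mu+z)&\leq\exp\left(-\frac{z^2}{2c(\mu+z)}\right)\label{tail1}\\
\Prob(X\geq z)&\leq(e\mu/z)^{z/c}\label{tail2}
\end{align}
\end{lemma}

\begin{Proof}
Consider the bipartite graph formed by the pairs with $0<x(v,B)<1$. While it has an edge, choose a cycle if there is one, and a maximal path with at least one edge otherwise. Add $\Delta$ and $-\Delta$ alternately to the weights along it. Here $\Delta$ is one of the two extreme values, one positive and one negative, that keep these weights in $[0,1]$. We choose between them at random so that $\E[\Delta]=0$. At least one more weight becomes integral.

A step along a cycle changes no vertex sum. No vertex of $\mathcal U$ has exactly one fractional edge, so both ends of a maximal path lie in $\mathcal V$. At such an end $B$, the single fractional edge carries all of $y(B)$, because $y(B)\leq1$. Thus, a step along a path preserves all constraints. It changes only two of the sums $y(B)$, one by $\Delta$ and the other by $-\Delta$. The process ends with integral weights, which define $\phi$.

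For any numbers $z_B\geq0$, the product $\prod_B(1+z_By(B))$ is a concave function of $\Delta$ at every step. Hence its expectation never increases. For $s\geq0$, take $z_B=e^{sa_B/c}-1\leq(e^s-1)a_B/c$. Comparing the final and initial products, we get
\begin{align}
\E\big[e^{sX/c}\big]\leq\prod_B\big(1+z_By(B)\big)\leq\exp\big((e^s-1)\mu/c\big)
\end{align}
Markov's inequality with $e^s=1+z/\mu$ gives \eqref{tail1}, since $(1+u)\ln(1+u)-u\geq u^2/(2+2u)$ for $u\geq0$. With $e^s=z/\mu$, it gives \eqref{tail2} for $z\geq\mu$. For $z<\mu$, \eqref{tail2} is trivial.
\end{Proof}

\begin{lemma}\label{lem:equi}
The sequence $\tau(h)$, $h=1,2,\dots$, is uniformly distributed modulo one.
\end{lemma}

\begin{Proof}
Suppose that $q=a/c$ in lowest terms. Then $H_2(q)=q$ becomes $c^c=2^aa^a(c-a)^{c-a}$. Since $1/2<q<1$, we have $a\geq2$. A prime factor of $a$ must then divide $c$, which is a contradiction. Thus, $q$ is irrational. By \eqref{tau}, we have $\tau(h+1)-\tau(h)\to1/q$. A real sequence whose consecutive differences converge to an irrational number is uniformly distributed modulo one \cite[Chapter~1, Theorem~3.3]{kuipers}.
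\end{Proof}

\begin{thebibliography}{99}

\bibitem{dorfman}
R.~Dorfman. The detection of defective members of large populations. \emph{Annals of Mathematical Statistics}, 14(4):436--440, 1943.

\bibitem{survey}
M.~Aldridge, O.~Johnson, and J.~Scarlett. Group testing: An information theory perspective. arXiv:1902.06002, 2019.

\bibitem{gonen}
M.~Gonen, M.~Langberg, and A.~Sprintson. Group testing on general set-systems. arXiv:2202.04988, 2022.

\bibitem{debonis}
A.~De Bonis. Group testing in arbitrary hypergraphs and related combinatorial structures. arXiv:2307.09608, 2023.

\bibitem{idalino}
T.~B. Idalino and L.~Moura. Structure-aware combinatorial group testing: A new method for pandemic screening. arXiv:2202.09264, 2022.

\bibitem{li}
J.~Li, L.~Chai, and H.~Zhang. Graph-aware group testing with locally clustered infections. arXiv:2609.20418, 2026.

\bibitem{arasli}
B.~Arasli and S.~Ulukus. Group testing with a graph infection spread model. arXiv:2101.05792, 2021.

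\bibitem{bezrukov}
S.~L. Bezrukov. On oriented embedding of the binary tree into the hypercube. \emph{Combinatorics, Probability and Computing}, 3, 1994.

\bibitem{palvolgyi}
D.~P\'alv\"olgyi. Weak embeddings of posets to the Boolean lattice. arXiv:1606.08226, 2016.

\bibitem{gandhi}
R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM}, 53(3):324--360, 2006.

\bibitem{chekuri}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

\bibitem{athreya}
K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem{harris}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem{kuipers}
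L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

\end{thebibliography}

\end{document}
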